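# The Reservoir Size at Which Conceptor Logic Becomes Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conceptors are matrices which describe the activity patterns of a recurrent neural network. They can be combined by AND, OR, NOT and aperture adaptation. I ask how the cost of recognizing a valid abstraction law $s\le t$ between two such expressions depends on the number $N$ of neurons. For expressions without NOT there is an exact threshold $w$, obtained by counting connectives. From $N=w$ on, the smallest aperture factor which makes the law true can be computed to any precision in polynomial time, and exact validity is equivalent to semidefinite feasibility. At every smaller size, including $N=w-1$, validity is complete for the universal theory of the reals, and it is NP-hard to tell whether that factor is at most 1 or infinite. For expressions with NOT, the laws which hold at all sizes are likewise characterized by a semidefinite program of polynomial size.

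**Notes on the structure of this report.** Section 1 is informal. Section 2 discusses earlier work and fixes notation. Results and examples are in Section 3, and the proofs are in Section 4.

## 1 Overview

**Scientific context.** Jaeger [1] introduced conceptors as a link between neural dynamics and logic. An $N$-neuron reservoir has $N\times N$ conceptors, and the matrix inequality $C\le D$ is read as "$D$ is more abstract than $C$". Two given conceptors are easily compared. Logical reasoning asks for more, namely whether one expression lies below another *whatever conceptors are inserted*. Some Boolean laws survive in this sense and others fail.

**Summary of contribution.** Which laws survive depends on $N$, and so does the difficulty of finding out. For expressions $s,t$ without NOT, define the *width*
$$w=1+\min\{\text{number of ORs in }s,\ \text{number of ANDs in }t\}.$$
Let $\gamma_N$ be the smallest factor by which the aperture of $t$ must be multiplied to make $s\le t$ a law for $N$ neurons. The main result is the following dichotomy.

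| Reservoir size | Deciding $s\le t$ exactly | Approximating $\gamma_N$ |
|---|---|---|
| $1\le N\le w-1$ | $\forall\mathbb R$-complete | NP-hard within any factor |
| $N\ge w$ | equivalent to semidefinite feasibility | polynomial time, to any number of digits |

Thus adding one neuron can turn an inapproximable problem into a tractable one. Exact semidefinite feasibility is not known to be in P, so it is the last column which separates the two regimes, assuming $\mathrm P\ne\mathrm{NP}$.

**Why large reservoirs are easier.** A counterexample to a law can be summarized by a table of inner products. The tables which refute the law form a convex set. A reservoir with $N$ neurons can produce exactly the tables of rank at most $N$, and this restriction disappears at $N=w$. Most of the work lies in showing that the weakest nontrivial rank restriction already restores the full difficulty.

## 2 Introduction

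### 2.1 Motivation

Jaeger [1] proves a list of laws and proposes to investigate calculi and decidability for the logic of $N$-dimensional conceptors. A fuzzy conceptor logic was later developed in [2]. For fixed $N$, decidability follows from Tarski's theorem, since all operations are semialgebraic. I know of no study of how the cost of reasoning varies with $N$.

Three lines of research come close. The first concerns *series and parallel addition* of matrices [3], which are OR and AND in other coordinates. From it I take the variational description of the parallel sum and an extremal formula of Flanders [4].

The second is *noncommutative positivity*. Since Helton's theorem [5] it is known that an inequality can become easier when it is required for matrices of all sizes. Pascoe [6] and Volčič [7] treat rational expressions and reduce positivity at all sizes to one semidefinite program. The program in [7] is indexed by products of subexpressions, and the permitted number of factors doubles with each nested inversion. It supplies neither a polynomial size bound nor the size at which the difficulty changes.

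The third concerns *lattices of subspaces*, that is, hard conceptors. Hutchinson and Czédli [8] test lattice laws by linear equations; see also [9]. Proposition 3 below can be seen as a normed version of their test. Herrmann and Ziegler [10] and Herrmann [11] show that the laws of subspace ortholattices are $\forall\mathbb R$-complete in each fixed dimension $N\ge3$, and also when required in all finite dimensions. So for hard conceptors with NOT, large reservoirs bring no relief. Finally, the hardness of finding a singular matrix in an affine space [12] suggests that corank one should be difficult.

The contribution of this report is the exact threshold, with matching results on both sides of it.

### 2.2 Mathematical Preliminaries

Matrices are real and $A'$ is the transpose. I write $\|A\|$ for the operator norm, $\|A\|_1$ for the sum of singular values and $|A|_\infty$ for the largest absolute entry. A *contraction* has $\|A\|\le1$. Between symmetric matrices, $\le$ is the Löwner ordering.

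The conceptors of size $N$ are $\mathcal C_N=\{C:0\le C\le I\}$. A conceptor is *hard* if it is a projector. I call it *soft* if its eigenvalues lie in $(0,1)$. The operations of [1] are
$$\neg C=I-C,\qquad C\wedge D=\big(P(C^\dagger+D^\dagger-I)P\big)^\dagger,\qquad C\vee D=\neg(\neg C\wedge\neg D),$$
$$\varphi(C,\gamma)=C\big(C+\gamma^{-2}(I-C)\big)^{-1}.$$
Here $P$ projects on the intersection of the ranges of $C$ and $D$. Aperture factors satisfy $0<\gamma<\infty$ throughout.

The map $C\mapsto R=C(I-C)^{-1}$ is an order isomorphism from soft conceptors to positive definite matrices. In these *data coordinates*, NOT, OR, AND and aperture adaptation become
$$R^{-1},\qquad R+Q,\qquad R:Q=(R^{-1}+Q^{-1})^{-1},\qquad\gamma^2R.$$

Reductions are polynomial-time many-one reductions, with rational numbers written in binary. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems reducible to the existential theory of the reals, and $\forall\mathbb R$ consists of their complements. *Semidefinite feasibility* asks, for rational symmetric $M_i$, whether $M_0+\sum\xi_iM_i\ge0$ has a real solution. I use four published facts.

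- **F1** [14, Theorem 7]. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$, $\xi_i\xi_j=1$ has a solution in $[1/2,2]^n$.
- **F2** (a special case of [15, Theorem 1]). The minimum on $[1/2,2]^n$ of an integer polynomial of degree at most 4 and encoding length $\ell\ge n$ is zero or has absolute value at least $2^{-2^{\mathrm{poly}(\ell)}}$.
- **F3** (see [14, Corollary 9]). A nonempty subset of $\mathbb R^n$ defined by a quantifier-free formula of length $\ell\ge4$ contains a point of norm at most $2^{\ell^{8n}}$.
- **F4** [16]. A convex function with a given Lipschitz bound, which can be evaluated to any precision in polynomial time, can be minimized over a given rational box to within $2^{-q}$ in time polynomial in $q$ and the input length.

## 3 Theory and Demonstrations

### 3.1 Terms, Laws and Width

*Terms* are built from variables $X_i$ by $\neg,\wedge,\vee$ and aperture adaptations with rational factors. By [1, Propositions 5, 10, 11], negations and apertures can be pushed inward. I therefore regard a term as a binary tree of ANDs and ORs whose leaves are $\varphi(X_i,g)$ or $\varphi(\neg X_i,g)$. The number $g$ is the *weight* of the leaf. A term is *NOT-free* if no leaf is negated.

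**Definition 1.** For terms $s,t$, let $a-1$ be the number of ORs in $s$ and $b-1$ the number of ANDs in $t$. The *width* is $w=\min(a,b)$. An inequality between terms *holds in* $\mathcal C_N$ if it is true for all values of the variables in $\mathcal C_N$. Put
$$\gamma_N(s,t)=\inf\{\gamma:\ s\le\varphi(t,\gamma)\text{ holds in }\mathcal C_N\},\qquad\inf\emptyset=\infty.$$

By continuity and monotonicity in $\gamma$, the law $s\le t$ holds in $\mathcal C_N$ exactly if $\gamma_N\le1$. AND and OR are discontinuous on $\mathcal C_N$ for $N\ge2$, so the next fact needs an argument.

**Proposition 1.** *An inequality between terms which is true for all soft conceptors of size $N$ holds in $\mathcal C_N$.*

The proof is given in Section 4.1.

### 3.2 Flows and Tensions

**Definition 2.** A *flow* on $s$ assigns a vector in $\mathbb R^N$ to each node. An OR node carries the sum of the vectors of its children, and an AND node carries the same vector as both children. A *tension* on $t$ is defined likewise, with AND and OR exchanged. For $N=1$ they are called *scalar*.

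A flow has $a$ free coordinates: the root vector $y=y_1$ and the vectors $y_2,\dots,y_a$ at the left children of the OR nodes. A tension has $b$ free coordinates: the root vector $x=x_1$ and the vectors $x_2,\dots,x_b$ at the left children of the AND nodes. Ancestors are numbered first.

Divide each leaf flow by the weight of its leaf, and multiply each leaf tension by the weight of its leaf. For each variable, collect these weighted vectors as the columns of two matrices:

- $A_i$ contains the flows at leaves with $X_i$ and the tensions at leaves with $\neg X_i$.
- $B_i$ contains the tensions at leaves with $X_i$ and the flows at leaves with $\neg X_i$.

The *cost* is $c=\sum_i\|A_i'B_i\|_1$, where empty matrices contribute zero.

**Proposition 2.** *The law $s\le\varphi(t,\gamma)$ holds in $\mathcal C_N$ if and only if $y'x\le\gamma c$ for all flows and tensions in $\mathbb R^N$.*

The proof is given in Section 4.2. In particular, $\gamma_N$ is nondecreasing in $N$.

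For NOT-free terms, each $A_i'B_i$ is a linear function of the $a\times b$ *pairing matrix* $\Gamma=(y_p'x_j)$. The pairing matrices which arise in $\mathbb R^N$ are exactly those of rank at most $N$. Hence, with $1/0=\infty$,
$$\gamma_N(s,t)=\sup\{1/c(\Gamma):\ \Gamma_{11}=1,\ \operatorname{rank}\Gamma\le N\}.\tag{1}$$

### 3.3 Large Reservoirs: Certificates for All Laws

**Proposition 3.** *Let $N\ge a+b$. Then $s\le\varphi(t,\gamma)$ holds in $\mathcal C_N$ if and only if there are matrices $K_i$ with $\|K_i\|\le\gamma$ such that*
$$yx\le\sum_iA_iK_iB_i'\quad\text{for all scalar flows and tensions.}\tag{2}$$
*For NOT-free terms $N\ge w$ suffices, and (2) holds only if it is an identity.*

The proof is given in Section 4.3. Condition (2) says that one quadratic form in $a+b$ variables is nonnegative. Write $\gamma_\infty$ for the value at which $\gamma_N$ stabilizes.

**Proposition 4.**

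1. *For NOT-free terms one can decide in polynomial time whether $\gamma_\infty$ is finite. If it is, it can be computed to within $2^{-q}$ in time polynomial in $q$ and the input length.*
2. *For arbitrary terms, deciding whether $s\le t$ holds in all $\mathcal C_N$ is polynomial-time equivalent to semidefinite feasibility. This remains so for NOT-free terms with $s$ in disjunctive and $t$ in conjunctive normal form.*

The proof is given in Section 4.4. In Boolean logic the last special case is trivial, since one only has to check that each conjunction shares a variable with each clause.

### 3.4 Example: The Laws of Subspace Geometry

On hard conceptors, AND and OR are the intersection and sum of subspaces [1, Proposition 9]. Every law of these two operations has a quantitative version for all conceptors.

**Proposition 5.** *For NOT-free terms, $s\le t$ is true for all hard conceptors of all sizes if and only if $\gamma_\infty(s,t)<\infty$.*

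The proof is given in Section 4.5. As a demonstration consider the modular law, where
$$s=X\wedge\big(Y\vee(X\wedge Z)\big),\qquad t=(X\wedge Y)\vee(X\wedge Z).$$
Let $p,q$ be the flows at $Y,Z$, and let $\alpha,\beta$ be the tensions at the two occurrences of $X$. Identity (2) reads
$$(p+q)x=K_Y\,p(x-\alpha)+K_Z\,q(x-\beta)+(p+q,\ q)\,K_X\,(\alpha,\ \beta)'.$$
Its only solution is $K_Y=K_Z=1$ and $K_X=\left(\begin{smallmatrix}1&0\\-1&1\end{smallmatrix}\right)$. The norm of $K_X$ is the golden ratio, so
$$X\wedge\big(Y\vee(X\wedge Z)\big)\le\varphi\Big((X\wedge Y)\vee(X\wedge Z),\ \tfrac{1+\sqrt5}{2}\Big).$$
The width is 2, so this factor is optimal for every $N\ge2$. If $s$ is replaced by $X\wedge(Y\vee Z)$, the identity has no solution. Thus for $N\ge2$ no aperture adaptation repairs the distributive law.

### 3.5 A Single Neuron

The random feature conceptors of [1] are combined coordinate by coordinate. Their laws are therefore those of $\mathcal C_1$, however many features are used.

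**Proposition 6.** *For NOT-free terms,*

1. *it is NP-hard to distinguish $\gamma_1=\infty$ from $\gamma_1\le1$;*
2. *it is $\forall\mathbb R$-hard to decide whether $\gamma_1\le1$.*

The proof is given in Section 4.6.

### 3.6 All Sizes Below the Width

A one-neuron problem can be reproduced in any reservoir that is smaller than the width.

**Proposition 7.** *Let $s,t$ be NOT-free, with $b$ as in Definition 1. Let $w^*\ge2(b^2+2b)$ and $1\le N\le w^*-1$. In time polynomial in $w^*$ and the input length one can construct NOT-free terms $s^*,t^*$ of width exactly $w^*$ such that*
$$\gamma_N(s^*,t^*)\ge\gamma_1(s,t),\qquad\text{and}\qquad\gamma_1(s,t)\le1\ \Longrightarrow\ \gamma_N(s^*,t^*)\le1.$$

The proof is given in Section 4.7. The main result follows from Propositions 3, 4, 6 and 7 (Section 4.8).

**Theorem 1.** *Let $N(w)\ge1$ be an integer function computable in time polynomial in $w$. Consider the problem of deciding, for NOT-free terms $s,t$ of width $w$, whether $s\le t$ holds in $\mathcal C_{N(w)}$.*

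1. *If $N(w)\ge w$ for all $w$, the problem is polynomial-time equivalent to semidefinite feasibility. Moreover, $\gamma_{N(w)}$ can be computed to any number of digits in polynomial time.*
2. *If $N(w)<w$ for all sufficiently large $w$, the problem is $\forall\mathbb R$-complete. Moreover, it is NP-hard to distinguish $\gamma_{N(w)}=\infty$ from $\gamma_{N(w)}\le1$.*

The second case includes every constant $N$, as well as $N=w-1$.

### 3.7 Final Summary and Outlook

For NOT-free laws, the width is exactly the reservoir size at which reasoning becomes a convex problem. Two matters remain open.

**The threshold with NOT.** Proposition 3 gives the sufficient size $a+b$. I do not know whether it is optimal.

**Equational proofs.** The certificates (2) are complete, but they are matrices. I do not know whether they can be replaced by derivations from finitely many rule schemes for terms.

## 4 Proofs and Algorithms

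### 4.1 Proof of Proposition 1 (Section 3.1)

Put $q_C(y)=\sup_x(2y'x-x'Cx)$. This equals $y'C^\dagger y$ on the range of $C$ and $\infty$ elsewhere. We have $C\le D$ if and only if $q_C\ge q_D$. The definition of AND says that
$$q_{C\wedge D}(y)=q_C(y)+q_D(y)-y'y.$$
Hence AND is monotone.

If $C_k\downarrow C$, then $q_{C_k}\uparrow q_C$, because two suprema commute. So AND is continuous along decreasing sequences. Along increasing sequences the ranges are eventually those of the limits, so the pseudoinverses converge and AND is again continuous. OR has the same properties by duality. Aperture adaptation is continuous and monotone [1, Proposition 13]. By induction, a term is a monotone function of its literals $X_i,\neg X_i$, taken as independent arguments, and it is continuous along monotone sequences.

For $0<\varepsilon<1/2$ the conceptor $C^\varepsilon=(1-2\varepsilon)C+\varepsilon I$ is soft, and $\neg(C^\varepsilon)=(\neg C)^\varepsilon$. The value $D$ of each literal satisfies
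$$(1-2\varepsilon)D\le D^\varepsilon\le(1-2\varepsilon)D+2\varepsilon I.$$
Both bounds converge monotonically to $D$. Thus the value of any term at $(C_i^\varepsilon)$ converges to its value at $(C_i)$, and inequalities pass to the limit. ∎

### 4.2 Proof of Proposition 2 (Section 3.2)

By Proposition 1 we may use data coordinates $R_i$. Let $S,T$ be the values of $s,t$. Maximizing over $y$ shows that $S\le\gamma^2T$ is equivalent to
$$2y'x\le\gamma\,(y'S^{-1}y+x'Tx)\quad\text{for all }x,y.$$
Completing the square gives the formula of [3],
$$x'(R:Q)x=\min_{u+v=x}(u'Ru+v'Qv).$$
Also $(R+Q)^{-1}=R^{-1}:Q^{-1}$. Induction over the two trees now yields
$$y'S^{-1}y+x'Tx=\min\sum_i\big(\operatorname{tr}A_i'R_i^{-1}A_i+\operatorname{tr}B_i'R_iB_i\big),$$
where the minimum runs over flows with root $y$ and tensions with root $x$. So the law holds exactly if $2y'x$ is at most $\gamma$ times this sum, for all flows, all tensions and all $R_i$. It remains to eliminate each $R_i$ by the formula [4]
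$$\inf_{R>0}\big(\operatorname{tr}A'R^{-1}A+\operatorname{tr}B'RB\big)=2\|A'B\|_1.$$

Here "$\ge$" follows from $\|A'B\|_1\le\|R^{-1/2}A\|_{\rm fro}\|R^{1/2}B\|_{\rm fro}$. For "$\le$", put $P=BB'+\varepsilon I$, $Q=AA'+\varepsilon I$ and $R=P^{-1/2}(P^{1/2}QP^{1/2})^{1/2}P^{-1/2}$. Then $RPR=Q$, so the expression is at most $2\operatorname{tr}(P^{1/2}QP^{1/2})^{1/2}$. This tends to $2\|A'B\|_1$ as $\varepsilon\to0$. ∎

### 4.3 Proof of Proposition 3 (Section 3.3)

Let $G$ be the Gram matrix of $y_1,\dots,y_a,x_1,\dots,x_b$. For $N\ge a+b$, every positive semidefinite $G$ occurs. Let $Q_K$ be the symmetric matrix of the quadratic form $\sum_iA_iK_iB_i'-yx$ on scalar flows and tensions. It depends affinely on $K=(K_i)$.

Summing this form over the $N$ components of a vector-valued flow and tension gives
$$\operatorname{tr}(Q_KG)=\sum_i\operatorname{tr}(K_i'A_i'B_i)-y'x.$$
The maximum of the right side over $\|K_i\|\le\gamma$ is $\gamma c-y'x$. By Proposition 2 the law is therefore equivalent to
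$$\min_{G\ge0,\ \operatorname{tr}G=1}\ \ \max_{\|K_i\|\le\gamma}\operatorname{tr}(Q_KG)\ge0.$$
Both sets are compact and convex. By the minimax theorem, this holds exactly if $Q_K\ge0$ for some admissible $K$, which is (2).

For NOT-free terms, (1) shows that $\gamma_N$ is constant for $N\ge w$. Both sides of (2) then change sign when the flow does, so (2) forces equality. ∎

### 4.4 Proof of Proposition 4 (Section 3.3)

*Claim 1.* Comparing coefficients in (2) gives $ab$ rational linear equations for $K$. The number $\gamma_\infty$ is the minimum of $\max_i\|K_i\|$ over their solutions. Gaussian elimination either finds no solution, or finds a solution $K^0$ and parametrizes all solutions by a subset of the entries. The entries of a minimizer are bounded by $\max_i\|K_i^0\|$, so F4 applies.

*Claim 2.* The conditions $Q_K\ge0$ and $\left(\begin{smallmatrix}I&K_i\\K_i'&I\end{smallmatrix}\right)\ge0$ form a semidefinite feasibility problem of polynomial size. For the converse I transform an instance $M_0+\sum\xi_iM_i\ge0$ in five steps.

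*Step 1: a contraction in an affine space.* Apply F3 to the equation $M_0+\sum\xi_iM_i=ZZ'$. A feasible instance has a solution with $|\xi_i|\le2^{2^m}$, for a computable $m$ of polynomial magnitude. Following Khachiyan's repeated-squaring example (see [17]), put $z_0=1/2$ and let $M(z,u)$ be block diagonal with blocks
$$\begin{pmatrix}1&z_k\\z_k&z_{k+1}\end{pmatrix}\quad(0\le k<m),\qquad z_mM_0+\sum u_iM_i.$$
If $M(z,u)\ge0$, then $z_m>0$ and $u/z_m$ solves the instance. Conversely, a feasible instance gives $M(z,u)\ge0$ at $z_k=2^{-2^k}$, $u=z_m\xi$, where all variables lie in $[-1,1]$. Let the rational number $\beta$ bound $\|M(z,u)\|$ on this cube. Then the instance is feasible exactly if the affine space $\{I-M(z,u)/\beta\}$ contains a contraction. Describe this space of $d\times d$ matrices $W$ by equations $\operatorname{tr}(E_r'W)=h_r$.

*Step 2: equations of the form $u'Kv=h$.* Let $K$ consist of $d\times d$ blocks, each of size $d\times d$. Equations of this form can set all off-diagonal blocks to zero. After that, $u'Kv=\sum_ju_j'K_{jj}v_j$. So further equations of this form can say that all $K_{jj}$ equal one matrix $W$, and that $\sum_j(E_re_j)'We_j=h_r$. We have $\|K\|=\|W\|$.

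*Step 3: prescribed entries.* I use the following observation twice. If $F'F=I$ and $\Pi=I-FF'$, then
$$\begin{pmatrix}Z&\Pi\\\Pi&T\end{pmatrix}\text{ is a contraction for some }T\iff Z=FKF'\text{ for a contraction }K.\tag{3}$$
Indeed, the left side implies $ZZ'+\Pi\le I$ and $Z'Z+\Pi\le I$, hence $\Pi Z=Z\Pi=0$. For the converse take $T=0$.

Rescale the equations of Step 2 so that $I-\sum uu'-\sum vv'$ is positive definite. This matrix is a sum of polynomially many matrices $ff'$ with rational $f$. To find them, take a rational $LDL'$ factorization, and write each pivot $p/q=pq/q^2$ as a sum of rational squares using the binary expansion of $pq$.

Let $F$ have all the $u',v',f'$ as its rows. Then $F'F=I$, and each $u'Kv$ is an entry of $FKF'$. By (3), the question is now whether a square matrix with some prescribed rational entries can be completed to a contraction. We may assume that these entries lie in $[-1,1]$, since otherwise the answer is no.

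*Step 4: lower bounds.* Call the matrix to be completed $K$ again, and apply (3) with $F=I\otimes2^{-1/2}(1,-1)'$. Then
$$\Pi=I\otimes\tfrac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad FKF'=K\otimes\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
A contraction $U$ which is entrywise at least $\Pi$ equals $\Pi$, because $\mathbf1'U\mathbf1\le\mathbf1'\mathbf1=\mathbf1'\Pi\mathbf1$. Each entry of $K$ appears in $FKF'$ with both signs, so two lower bounds prescribe it. Bound all other entries below by $-1$. The question is now whether some contraction is entrywise at least a given rational matrix $L$, where all $L_{pj}\le1/2$.

*Step 5: terms.* Put
$$s=\bigvee_p\Big(X\wedge\bigwedge_jZ_{pj}\Big),\qquad t=\bigwedge_j\Big(X\vee\bigvee_p\varphi(Z_{pj},1-L_{pj})\Big).$$
The flows through the conjunctions are free and sum to $y$. The tensions at the clauses are free and sum to $x$. So identity (2) with $\gamma=1$ asks for a contraction $K$ and numbers $k_{pj}\in[-1,1]$ with
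$$1=K_{pj}+(1-L_{pj})k_{pj}.$$
Every contraction has $K_{pj}\le1$. Hence such $k_{pj}$ exist exactly if $K_{pj}\ge L_{pj}$ for all $p,j$. ∎

### 4.5 Proof of Proposition 5 (Section 3.4)

Aperture adaptation fixes hard conceptors, so $\gamma_\infty<\infty$ implies the hard law.

If $\gamma_\infty=\infty$, the linear equations (2) have no solution. Then the functional $\Gamma_{11}$ is not a linear combination of the entries of the $A_i'B_i$. So there are a flow and a tension with $y'x=1$ and all $A_i'B_i=0$. Let $X_i$ project on the column space of $A_i$. By induction from the leaves, the flow at each node of $s$ lies in the subspace denoted by that node, and the tension at each node of $t$ is orthogonal to the subspace denoted by that node. Since $y'x=1$, the hard law fails. ∎

### 4.6 Proof of Proposition 6 (Section 3.5)

*Claim 1.* Take a Boolean formula $\psi$ in disjunctive normal form. Replace each $\neg X_i$ by a new variable $\bar X_i$, obtaining $\psi^+$. Put $s=\bigwedge_i(X_i\vee\bar X_i)$ and $t=\varphi(\psi^+,2^r)$, where $r$ is the total number of leaves.

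A falsifying assignment for $\psi$ gives hard values with $s=1$ and $t=0$, so $\gamma_1=\infty$. If $\psi$ is a tautology, then $s\le\psi^+$ holds on $\{0,1\}$. By thresholding, it then holds on the positive reals when the connectives are read as max and min. The operations $+$ and $:$ differ from max and min by factors of at most 2. Hence $s\le2^r\psi^+$ in data coordinates, and $\gamma_1\le1$. Since falsifiability of $\psi$ is NP-complete, the claim follows.

*Claim 2.* In data coordinates, NOT-free terms are homogeneous of degree one. I reserve one variable, normalize it to 1, and use it for constants. Every coefficient below is a sum of at most three rational squares and can therefore be expressed by apertures and OR. For terms $\alpha,\beta$ put
$$\Delta(\alpha,\beta)=\alpha+\beta-4(\alpha:\beta)=\frac{(\alpha-\beta)^2}{\alpha+\beta}.$$

Take a system as in F1. Introduce variables $p_i,q_i,z_1,\dots,z_m$, and abbreviate $\xi_i=1/2+p_i$ and $z_0=1/4$. Form a list of equations $\alpha=\beta$ between terms, consisting of

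- $p_i+q_i=3/2$ for all $i$;
- the given equations, with $\xi_i\xi_j=1$ rewritten as $(\xi_i:1)+(\xi_j:1)=1$;
- the chain $z_k=(z_k:1)+z_{k+1}$ for $0\le k<m$.

The two sides of a rewritten equation differ by $(\xi_i\xi_j-1)/((1+\xi_i)(1+\xi_j))$. The chain says $z_{k+1}=z_k^2/(1+z_k)$. Letting the end of such a chain bound its own errors is an idea from [13]. Consider
$$\Delta(1+z_m,1)\le(8m)^2\sum_{\text{list}}\Delta(\alpha,\beta).\tag{4}$$
Moving the subtracted terms to the opposite sides turns (4) into a NOT-free law. I show that, for a suitable $m$ of polynomial magnitude, it fails exactly if the system is solvable.

A solution, together with the exact chain, makes the right side zero and the left side positive. If some $p_i$ or $q_i$ is zero, a small perturbation makes it positive and preserves the failure.

Conversely, suppose that (4) fails. Then every listed equation satisfies
$$(\alpha-\beta)^2\le\frac{\alpha+\beta}{(8m)^2}\cdot\frac{z_m^2}{2+z_m}.\tag{5}$$
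Let $\zeta=\max_kz_k$. In the chain $\alpha+\beta\le3\zeta$, and the last factor of (5) is at most $\zeta$. Hence $z_{k+1}\le z_k+\zeta/(4m)$. This gives $\zeta\le1/4+\zeta/4$, that is, $\zeta\le1/3$.

Using (5) again, $z_{k+1}\le z_k^2+z_m/8$. Whenever $z_{k+1}\ge z_m$, this implies $z_{k+1}\le2z_k^2\le z_k$. Descending from $k=m-1$ shows that these inequalities hold for all $k$. Therefore $z_m\le\varepsilon:=2^{-2^m}$.

Now every listed equation has $\Delta(\alpha,\beta)\le\varepsilon^2\le1/16$. This forces $p_i+q_i\le3$, and then $|\alpha-\beta|\le4\varepsilon$ throughout the list. In particular $\xi_i\le2+4\varepsilon$. The point $(\min(\xi_i,2))_i$ lies in $[1/2,2]^n$ and satisfies each original equation up to $O(\varepsilon)$. Apply F2 to the sum of the squared residuals. For a sufficiently large polynomial $m$, its minimum must be zero. ∎

### 4.7 Proof of Proposition 7 (Section 3.6)

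**Sprouts and probes.** I modify the terms by two operations, always with fresh variables.

To *sprout a row* from a subterm $\sigma$ of $s$ with flow $f$, replace $\sigma$ by $\sigma\wedge(U\vee\bar U)$. This creates a free coordinate $u$ and nodes with flows $u$ and $f-u$. To *sprout a column* from a subterm $\tau$ of $t$ with tension $h$, replace $\tau$ by $\tau\vee(V\wedge\bar V)$. This creates a free coordinate $v$ and nodes with tensions $v$ and $h-v$. I call $h$ the *parent* of $v$. Sprouting adds a row or column to the pairing matrix and leaves the cost unchanged.

To place a *probe* $f\perp h$, replace $\sigma$ by $\sigma\wedge Z$ and $\tau$ by $\tau\vee\varphi(Z,\lambda)$. This adds $\lambda|f'h|$ to the cost and creates no coordinate.

After any sequence of these operations, the new pairing matrix $\Gamma^*$ contains the old one $\Gamma$ as a block, and
$$c^*(\Gamma^*)=c(\Gamma)+\lambda P(\Gamma^*),$$
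where $P$ is the sum of $|f'h|$ over all probes.

**Lemma 1.** *Suppose that every $\Gamma$ has exactly one extension $\Phi(\Gamma)$ with $P=0$. Suppose that there is an integer $D\ge1$ such that, whenever $\Gamma_{11}=1$:*

*(i) if $\operatorname{rank}\Gamma\le n$, then $\operatorname{rank}\Phi(\Gamma)\le n^*$;*

*(ii) if an extension $\Gamma^*$ of rank at most $n^*$ satisfies $|\Gamma^*-\Phi(\Gamma)|_\infty\le\varepsilon\le1/D$, then $|\Gamma-\tilde\Gamma|_\infty\le D\varepsilon$ for some $\tilde\Gamma$ of rank at most $n$.*

*Then from $D$ and the terms one can compute in polynomial time a $\lambda$ for which*
$$\gamma_{n^*}(s^*,t^*)\ge\gamma_n(s,t),\qquad\gamma_n(s,t)\le1\ \Longrightarrow\ \gamma_{n^*}(s^*,t^*)\le1.\tag{6}$$

*Proof of Lemma.* The first statement follows from (1) and (i).

The probe values form a rational linear map which is injective on matrices whose old block is zero. A left inverse, found by Gaussian elimination, gives an $H\ge1$ with $|\Gamma^*-\Phi(\Gamma)|_\infty\le HP(\Gamma^*)$. The norm $\|\cdot\|_1$ is at most the sum of the absolute entries. So we can also compute a Lipschitz constant $L\ge1$ of $\Gamma\mapsto\Gamma_{11}-c(\Gamma)$ with respect to $|\cdot|_\infty$. Put $\lambda=DHL$.

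If $\gamma_{n^*}(s^*,t^*)>1$, some $\Gamma^*$ of rank at most $n^*$ has $\Gamma_{11}=1$ and $c(\Gamma)+\lambda P<1$. Then $\varepsilon=HP\le1/D$, and (ii) gives a $\tilde\Gamma$ with
$$\tilde\Gamma_{11}-c(\tilde\Gamma)\ge1-c(\Gamma)-LD\varepsilon=1-c(\Gamma)-\lambda P>0.$$
Hence $\gamma_n(s,t)>1$. ∎

**Construction A: occupying $k$ neurons.** Sprout rows $u_1,\dots,u_k$ from $y$ and columns $v_1,\dots,v_k$ from $x$. Place the probes
$$u_r\perp x_j,\qquad y_p\perp v_r,\qquad u_r\perp v_l\ \ (r\ne l),\qquad(y-u_r)\perp(x-v_r)$$
for all indices. They vanish exactly on
$$\Phi(\Gamma)=\begin{pmatrix}\Gamma&0\\0&-\Gamma_{11}I_k\end{pmatrix}.$$

Lemma 1 applies for any $n$, with $n^*=n+k$ and $D=2k$. Condition (i) is clear. In (ii), the lower right block of $\Gamma^*$ is within $k\varepsilon\le1/2$ of $-I$ in operator norm, so its inverse has norm at most 2. Its Schur complement $\tilde\Gamma$ has rank at most $n$, and $|\Gamma-\tilde\Gamma|_\infty\le2k\varepsilon^2\le\varepsilon$. This construction raises both the reservoir size and the width by $k$.

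**Construction B: from rank one to corank one.** The aim is an extension whose columns are linearly dependent exactly when $\Gamma$ has rank one. It encodes the Koszul relations $\Gamma_{pj}\eta_l=\Gamma_{pl}\eta_j$.

For $1\le j\le b$ define a scalar tension $\kappa_j$ on the original term $t$. Its root value is 1. Each AND node passes its whole value to one child: toward the node of $x_j$ if that node lies strictly below it, and to the right otherwise. Two properties follow.

- The matrix $(\kappa_j(x_l))_{j,l}$ has entries 0 and 1, is lower triangular, and has ones on the diagonal and in the first column.
- A scalar tension which vanishes wherever $\kappa_j$ vanishes equals its root value times $\kappa_j$.

Now add the following.

*Columns.* For each $l\le b$, sprout $v_l^+$ and $v_l^-$ from $x_1$, and sprout $v_{jl}$ from $x_j$ for each $j\ne l$. Call these columns *group $l$*. Probe every old row against every new column.

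*Reference rows.* For each $j\le b$, sprout $d_j$ from $y$. Probe $d_j$ against all new columns and against all old nodes at which $\kappa_j$ vanishes. Add the probe $(y-d_j)\perp x$. When these probes vanish, row $d_j$ equals $\Gamma_{11}\kappa_j$ on the old columns and zero on the new ones.

*Link rows.* Let $f$ be an old row or a reference row, and let $v,\tilde v$ be new columns with parents $h,\tilde h$. The *link* $(f;v,\tilde v)$ is a row $u$ sprouted from $f$. It is probed against all columns except $v,\tilde v$, and it has the two further probes
$$(f-u)\perp(h-v),\qquad(f-u)\perp(\tilde h-\tilde v).$$
When all probes vanish, $u'h=f'v=0$, so $u'v=-f'h$. Likewise $u'\tilde v=-f'\tilde h$, and all other entries of the row are zero. Install the links

1. $(y_1;v_l^+,v_l^-)$ for all $l$;
2. $(d_j;v_{jl},v_l^+)$ for $j<l$, and $(d_j;v_{jl},v_l^-)$ for $j>l$;
3. $(y_p;v_{jl},v_{lj})$ for all $p$ and all $j<l$.

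The entries just described satisfy all probes, so each $\Gamma$ has a unique extension $\Phi(\Gamma)$ with $P=0$. If $\Gamma_{11}=1$, links of types 1 and 2 have the two entries $-1,-1$. Links of type 3 have the entries $-\Gamma_{pj},-\Gamma_{pl}$.

There are $w_1=b^2+2b$ columns and $a+b^2+b+a\binom b2\ge w_1$ rows, so the new width is $w_1$. I verify Lemma 1 with $n=1$, $n^*=w_1-1$ and $D=2^{b+3}w_1$.

*Condition (i).* Let $\Gamma=\xi\eta'$, where $\eta\ne0$. Define a vector $\theta$, indexed by the columns, to be zero on the old columns and
$$\theta(v_l^\pm)=\mp\eta_l,\qquad\theta(v_{jl})=\begin{cases}\eta_l&j<l,\\-\eta_l&j>l.\end{cases}$$
Old rows, reference rows and links of types 1 and 2 annihilate $\theta$. A link of type 3 gives $-\xi_p(\eta_j\eta_l-\eta_l\eta_j)=0$. So $\Phi(\Gamma)$ has rank at most $w_1-1$.

*Condition (ii).* Choose $\theta$ with $\Gamma^*\theta=0$ and $|\theta|_\infty=1$. Then
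$$|\Phi(\Gamma)\theta|_\infty\le\delta:=w_1\varepsilon\le2^{-b-3}.$$
Forward substitution in the reference rows gives $|\theta(x_j)|\le2^{j-1}\delta<1$. So $|\theta|$ takes the value 1 at a new column, say in group $l$.

Along a link of type 1 or 2, $|\theta|$ changes by at most $\delta$. Any two columns of a group are joined by at most three such links. Hence $|\theta(v_{jl})|\ge1/2$ for all $j\ne l$. The links of type 3 now give
$$\left|\Gamma_{pj}+\frac{\theta(v_{lj})}{\theta(v_{jl})}\,\Gamma_{pl}\right|\le2\delta\qquad\text{for all }p\text{ and all }j\ne l.$$
Thus every column of $\Gamma$ is within $2\delta\le D\varepsilon$ of a multiple of column $l$. This proves (ii).

**Assembly.** The relations (6) are preserved when constructions are composed. Let Construction A with $k=0$ mean no change.

If $N\ge w_1-1$, apply Construction B and then Construction A with $k=N-w_1+1$. The resulting width is $N+1\le w^*$.

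If $N<w_1-1$, apply only Construction A, with $k=N-1$. The resulting width is at most $b+N-1\le2w_1\le w^*$.

In both cases, sprout further rows and columns without probes until the width is $w^*$. This does not change $\gamma_N$. All steps take polynomial time. ∎

### 4.8 Proof of Theorem 1 (Section 3.6)

*Claim 1* follows from Propositions 3 and 4, since $\gamma_{N(w)}=\gamma_\infty$.

*Claim 2.* Take an instance from Proposition 6. Choose $w^*\ge2(b^2+2b)$ of polynomial magnitude with $N(w^*)<w^*$, and apply Proposition 7 with $N=N(w^*)$. This preserves each of the cases $\gamma\le1$, $\gamma>1$ and $\gamma=\infty$, which gives both hardness statements.

By Proposition 1, a failure of the law is witnessed by a positive definite matrix and its inverse at each node, together with a vector $x$ such that $x'Sx>x'Tx$. Since $N(w)\le w+O(1)$, this is an existential formula over the reals of polynomial length. So the problem lies in $\forall\mathbb R$. ∎
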